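\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OCC}{\ensuremath{\mathrm{OCC1N}}}
\newcommand{\PVD}{\ensuremath{\mathrm{PVD}}}
\newcommand{\OCCa}{\ensuremath{\mathrm{OCC1N}^{*}}}
\newcommand{\PVDa}{\ensuremath{\mathrm{PVD}^{*}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ren}{\mathrm{ren}}
\newcommand{\prop}{\mathrm{prop}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\ngt}{\mathrm{neg}}

\begin{document}
\title{Renaming Arguments in Classes of Clause Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decidable classes \OCC\ and \PVD\ of equality-free clause sets restrict
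the positive and negative occurrences of variables. They are commonly enlarged
by renaming, which reverses the polarity of predicate symbols. Do they remain
decidable if each argument position of a predicate may be renamed on its own?
For \PVD\ the answer is no. For \OCC\ we obtain a class that can be recognized
in polynomial time and whose satisfiability problem is 2-NEXPTIME-complete, as
is that of \OCC\ itself. The class admits transitivity and infinity axioms, and
its finite satisfiability problem is undecidable. Decidability rests on a
cohomological argument that turns an arbitrary model into a finitely
representable Herbrand model.
\end{abstract}

\section{Introduction}

Several decidable classes of clause sets are defined by comparing the
occurrences of a variable in the positive and in the negative part of a clause.
In \OCC~\cite{FLTZ93}, a variable may occur only once in the positive part, and
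this occurrence must not be deeper than any negative one. In
\PVD~\cite{FLTZ93}, every positive occurrence must be matched by a negative one
that is at least as deep. Both classes are decided by hyper-resolution. They
remain decidable under renaming, since exchanging $P$ and $\neg P$ everywhere
does not affect satisfiability. Brandl, Ferm\"uller and Salzer~\cite{BFS97}
showed that a renaming into \OCC\ can be found in polynomial time, while
renamability to \PVD\ is NP-complete.

The conditions above speak about occurrences of variables. Literals only serve
to give each occurrence a sign. The conditions therefore still make sense if we
reverse the sign of the second argument of a predicate and leave the first one
alone. Such a renaming no longer corresponds to a transformation of the clause
set, so there is no immediate reason why it should preserve decidability.

\begin{example}\label{xa:intro}
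The clauses
\[
 \{R(x,y),R(y,x)\},\quad
 \{\neg R(x,y),\neg R(y,z),R(x,z)\},\quad
 \{\neg R(f(x),x)\}
\]
describe a total preorder without a greatest element. They are satisfiable but
have no finite model. Whether or not $R$ is renamed, the set is neither Horn
nor in \OCC\ nor in \PVD. If only the second argument of $R$ is renamed, the
signs become
\begin{gather*}
 \{R(x^+,y^-),R(y^+,x^-)\},\qquad \{\neg R(f(x^-),x^+)\},\\
 \{\neg R(x^-,y^+),\neg R(y^-,z^+),R(x^+,z^-)\},
\end{gather*}
and both conditions of \OCC\ hold.
\end{example}

Our main result is that satisfiability is decidable for the class \OCCa\ of all
equality-free clause sets that meet the conditions of \OCC\ after renaming
argument positions of predicates. To our knowledge this class has not been
studied before. Earlier generalizations of \PVD\ and related
classes~\cite{Leitsch93,Peltier05,LW17,BW23} rest on the termination of
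hyper-resolution or of a related calculus. On example~\ref{xa:intro},
hyper-resolution derives $R(x,f^k(x))$ for every $k\geq1$. We argue about
models instead.

Section~\ref{sec:notions} introduces the notation, and section~\ref{sec:test}
gives a polynomial membership test for \OCCa. Section~\ref{sec:span} contains
two topological lemmas. We use them in section~\ref{sec:uniform} to show that
satisfiable sets in \OCCa\ have models of a simple form, and conclude in
section~\ref{sec:decide} that satisfiability is 2-NEXPTIME-complete.
Section~\ref{sec:undec} shows that decidability is lost if \OCC\ is replaced by
\PVD, or if arguments of function symbols may be renamed as well. In
section~\ref{sec:finite} we extract model representations and prove that the
existence of a finite model is undecidable for \OCCa.

\section{Basic Notions}\label{sec:notions}

All clause sets are finite, and there is no built-in equality. The dual of a
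literal $L$ is written $\overline L$. The \emph{depth} $\tau(t)$ of a term is
$0$ for constants and variables, and
$\tau(f(t_1,\dots,t_r))=1+\max_i\tau(t_i)$ otherwise. The \emph{depth of an
occurrence} of a symbol or subterm is the number of function symbols above it.
Thus the arguments of a literal occur at depth~$0$.

An \emph{argument renaming} is a set $\rho$ of pairs $(P,i)$, where $P$ is a
predicate symbol and $i$ is one of its argument positions. The $i$-th argument
of a literal $L$ with predicate symbol $P$ is \emph{positive} under $\rho$ if
$L$ is positive and $(P,i)\notin\rho$, or if $L$ is negative and
$(P,i)\in\rho$. Otherwise it is \emph{negative}. Every occurrence inside an
argument has the sign of that argument. Passing from $L$ to $\overline L$
reverses all signs.

Given a clause set $\cS$, let $\Sigma$ consist of its function symbols,
including constants. If necessary we add symbols so that $\Sigma$ contains a
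constant $c$ and a unary symbol $g$. Ground terms and Herbrand interpretations
are taken over $\Sigma$. By $a$ we denote the maximal arity in $\Sigma$, and by
$d$ the least positive integer greater than the depths of all terms in $\cS$.

\section{Testing for Argument Renamability to \OCC}\label{sec:test}

\begin{definition}
A clause set $\cS$ is \emph{in \OCC\ under} $\rho$ iff the following holds in
each of its clauses, with signs taken under $\rho$:
\begin{itemize}
\item[(O1)] no variable has more than one positive occurrence;
\item[(O2)] a positive occurrence of a variable is at most as deep as each
negative occurrence of that variable.
\end{itemize}
$\cS$ is in \OCCa\ iff it is in \OCC\ under some argument renaming.
\end{definition}

For $\rho=\emptyset$ this defines \OCC. The renamings of~\cite{BFS97}
correspond to those $\rho$ that contain all or none of the positions of each
predicate. The test given there follows Lewis' reduction of Horn renamability
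to propositional clauses with at most two literals~\cite{Lewis78}. It carries
over once we use a propositional variable $P_i$ for each statement
`$(P,i)\in\rho$'.

\begin{example}
In the clause $\{\neg R(f(x),x)\}$ at least one occurrence of $x$ has to be
negative, which gives $\{\neg R_1,\neg R_2\}$. The deeper occurrence has to be
negative in any case, which gives $\{\neg R_1\}$. The first clause of
example~\ref{xa:intro} contributes $\{R_1,R_2\}$. So $\{(R,2)\}$ is the only
suitable renaming for that example.
\end{example}

Let $o$ be an occurrence of a variable in the $i$-th argument of a literal with
predicate symbol $P$. Put $\ngt(o)=P_i$ if the literal is positive, and
$\ngt(o)=\neg P_i$ otherwise. For any two different occurrences $o,o'$ of one
variable in one clause of $\cS$, let $\ren(\cS)$ contain the clause
$\{\ngt(o),\ngt(o')\}$, and also the clause $\{\ngt(o)\}$ if $o$ is deeper
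than $o'$.

\begin{proposition}
$\cS$ is in \OCC\ under $\rho$ iff $\rho$, read as a truth assignment,
satisfies $\ren(\cS)$. Hence membership in \OCCa\ is decidable in polynomial
time.
\end{proposition}

\begin{proof}
The literal $\ngt(o)$ is true iff $o$ is negative. So the clauses of the first
kind express (O1). Given (O1), all other occurrences of a positively occurring
variable are negative, and the clauses of the second kind express (O2).
Finally, $\ren(\cS)$ has quadratically many clauses, each with at most two
literals.
\end{proof}

Note that the conditions are not preserved by factoring. The clause
$\{R(x,y),R(u,v),P(y),Q(v)\}$ satisfies them under $\{(R,2)\}$, but its factor
$\{R(x,y),P(y),Q(y)\}$ does not.

\section{Spanning Relations}\label{sec:span}

A model of a set in \OCC\ can be simplified by declaring an atom true iff it is
true for \emph{all} replacements of its subterms at depth $d$. This treats
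positive arguments universally and negative arguments existentially. In \OCCa\
one literal may have arguments of both signs, and neither order of the two
quantifiers works.

\begin{example}\label{xa:prefix}
The set $\{\{R(x,x)\},\{\neg Q(x,x)\}\}$ is in \OCC\ under $\{(R,2),(Q,2)\}$.
It has a model on $\{0,1\}$ in which $R$ is equality and $Q$ is disequality.
We need a way of quantifying over $(x,y)$ that accepts $x=y$ and rejects
$x\neq y$. But $\forall x\exists y$ accepts both, and $\exists y\forall x$
rejects both.
\end{example}

We define a suitable quantifier by means of cohomology with coefficients in the
two-element field. Apart from homotopy invariance, excision and the exact
sequence of a triple, we use two standard facts about finite complexes and
their subcomplexes~\cite[sections 3.1 and 3.2]{Hatcher}. There is a natural cup
product $H^*(X,A)\times H^*(X,B)\to H^*(X,A\cup B)$. And by the K\"unneth
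formula the cross product
\[
 H^*(X,A)\otimes H^*(Y,B)\to H^*(X\times Y,\ A\times Y\cup X\times B),
\]
which is the cup product of the pull-backs along the two projections, is an
isomorphism.

Let $\B=\{0,1\}$. For a finite set $I$, let $[I]$ be the cube $[0,1]^I$ and
$\partial[I]$ its boundary. For $I=\emptyset$ the cube is a point and the
boundary is empty. Let $u_I$ be the unique non-zero element of
$H^{|I|}([I],\partial[I])$.

By a \emph{relation} we mean a set $\Gamma\subseteq\B^I\times\B^J$ with $I,J$
finite. Its \emph{dual} is
$\overline\Gamma=\{(y,x)\in\B^J\times\B^I\mid(x,y)\notin\Gamma\}$. We use the
standard triangulation of $[I]\times[J]$, whose simplices are spanned by the
chains of $\B^I\times\B^J$ in the coordinatewise order. Let $\Delta(\Gamma)$ be
the union of the simplices that have all their vertices in $\Gamma$, and let
$\Delta_0(\Gamma)=\Delta(\Gamma)\cap(\partial[I]\times[J])$.

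\begin{definition}
Let $u_\Gamma$ be the pull-back of $u_I$ along the projection
\[
 p\colon(\Delta(\Gamma),\Delta_0(\Gamma))\to([I],\partial[I]).
\]
The relation $\Gamma$ is \emph{spanning} iff $u_\Gamma\neq0$.
\end{definition}

If $I=\emptyset$, then $\Gamma$ is spanning iff it is non-empty. If
$J=\emptyset$, then $\Gamma$ is spanning iff it contains all tuples. In
example~\ref{xa:prefix}, equality yields the diagonal of the square and is
spanning, whereas disequality yields two isolated points and is not.

The notion is a discrete form of the spanning property that Simon, Spie\.z and
Toru\'nczyk use in game theory~\cite{SST02,SSST11}, and it is close to
Viterbo's minimax invariants~\cite{Viterbo92}. The arguments for the next two
lemmas are classical as well. The first generalizes the fact that the players
of Hex cannot both win (cf.~\cite{Gale79}). The second is a cup product
argument in the manner of Lusternik and Schnirelmann.

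\begin{lemma}\label{lem:dual}
A relation and its dual are not both spanning.
\end{lemma}

\begin{proof}
Suppose that $\Gamma\subseteq\B^I\times\B^J$ and $\overline\Gamma$ are
spanning. Put
\[
 X=\Delta(\Gamma)\times\Delta(\overline\Gamma),\qquad
 X_0=\Delta_0(\Gamma)\times\Delta(\overline\Gamma)\ \cup\
     \Delta(\Gamma)\times\Delta_0(\overline\Gamma).
\]
Translate the cubes so that they are centred at the origin, and let
$E=\mathbb R^I\times\mathbb R^J$. For $0\leq t\leq1$ define
$\Phi_t\colon X\to E$ by
\[
 \Phi_t\bigl((x,y),(y',x')\bigr)=(x-tx',\ y'-ty).
\]
On $X_0$ we have $\|x\|_\infty=\frac12$ or $\|y'\|_\infty=\frac12$, so $\Phi_t$
has no zero on $X_0$ for $t<1$. The map $\Phi_1$ has no zero at all, because
$(x,y)$ and $(x',y')$ lie in subcomplexes without a common vertex. Hence
$\Phi_0$, as a map of pairs $(X,X_0)\to(E,E\setminus\{0\})$, is homotopic to a
map with image in $E\setminus\{0\}$. It therefore induces zero in cohomology.

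On the other hand, the generator of $H^{|I|+|J|}(E,E\setminus\{0\})$ restricts
to $u_I\times u_J$ on the cube relative to its boundary. Its pull-back along
$\Phi_0$ is thus $u_\Gamma\times u_{\overline\Gamma}$, which is non-zero by the
K\"unneth formula. This is a contradiction.
\end{proof}

A map $w\colon\B^I\to\B^J$ is a \emph{wiring} if each of its coordinate
functions is a constant or a projection. The same formulas extend $w$ to an
affine map $[I]\to[J]$. Wirings are closed under composition and under forming
tuples.

\begin{lemma}\label{lem:cover}
Let $I$ be the disjoint union of $I_1,\dots,I_n$. For $1\leq k\leq n$ let
$\Gamma_k\subseteq\B^{I_k}\times\B^{J_k}$ be a relation and
$w_k\colon\B^I\to\B^{J_k}$ a wiring. Suppose that for every
$x=(x_1,\dots,x_n)\in\B^I$ there is a $k$ with $(x_k,w_k(x))\in\Gamma_k$. Then
some $\Gamma_k$ is spanning.
\end{lemma}

\begin{proof}
For a point $z$ of a cube and $s\in[0,1)$, let $z^{(s)}$ be the vertex that has
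a $1$ exactly in the coordinates where $z$ exceeds $s$. These vertices form a
chain, and $z=\int_0^1z^{(s)}\,ds$. So the barycentric coordinate
$\lambda_v(z)$ of $z$ at a vertex $v$ is the measure of $\{s\mid z^{(s)}=v\}$.

For $x\in[I]$ put
\[
 z_k(x)=(x_k,w_k(x)),\qquad \mu_k(x)=\sum_{v\in\Gamma_k}\lambda_v(z_k(x)).
\]
Since $w_k$ is a wiring, $z_k(x)^{(s)}=z_k(x^{(s)})$. Thus $\mu_k(x)$ is the
measure of $\{s\mid z_k(x^{(s)})\in\Gamma_k\}$, and the hypothesis gives
$\sum_k\mu_k(x)\geq1$. Hence the sets $V_k=\{x\mid\mu_k(x)\geq1/n\}$ cover
$[I]$. They are compact polyhedra, as $\mu_k$ is continuous and piecewise
linear. Choose a triangulation of $[I]$ in which all $V_k$ and all sets
$Y_k=\{x\mid x_k\in\partial[I_k]\}$ are subcomplexes.

Define a continuous map $r_k\colon V_k\to\Delta(\Gamma_k)$ by
\[
 r_k(x)=\frac1{\mu_k(x)}\sum_{v\in\Gamma_k}\lambda_v(z_k(x))\,v .
\]
The point $r_k(x)$ lies in the smallest simplex containing $z_k(x)$. So every
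coordinate of $z_k(x)$ that equals $0$ or $1$ has the same value in $r_k(x)$.
It follows that $r_k$ maps $V_k\cap Y_k$ into $\Delta_0(\Gamma_k)$. It also
follows that the linear homotopy between $p\circ r_k$ and $x\mapsto x_k$ is a
homotopy of maps $(V_k,V_k\cap Y_k)\to([I_k],\partial[I_k])$.

Let $b_k\in H^*([I],Y_k)$ be the pull-back of $u_{I_k}$ along $x\mapsto x_k$.
By the previous paragraph, its restriction to $(V_k,V_k\cap Y_k)$ is
$r_k^*u_{\Gamma_k}$. Suppose that no $\Gamma_k$ is spanning. Then all these
restrictions vanish. By excision, $b_k$ restricts to zero on
$(V_k\cup Y_k,Y_k)$, and by exactness it is the image of a class in
$H^*([I],V_k\cup Y_k)$. As the $V_k$ cover $[I]$, the cup product of
$b_1,\dots,b_n$ is the image of a class in $H^*([I],[I])=0$. But this product
is $u_{I_1}\times\dots\times u_{I_n}\neq0$, a contradiction.
\end{proof}

\section{Constructing Uniform Models}\label{sec:uniform}

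\begin{definition}
Let $A$ be a ground atom, and let $t_1,\dots,t_m$ be its subterm occurrences at
depth $d$, from left to right. Replacing them by holes yields the \emph{frame}
$F$ of $A$, and we write $A=F[t_1,\dots,t_m]$. The \emph{type} of $A$ consists
of $F$ and the total preorder $\{(i,j)\mid\tau(t_i)\leq\tau(t_j)\}$ on the
holes. A Herbrand interpretation is \emph{uniform} iff atoms of the same type
have the same truth value.
\end{definition}

For a given $\cS$ there are only finitely many types. Models in which truth
depends only on order types go back to Ramsey~\cite{Ramsey30}, and we use his
theorem: given finitely many two-colourings, each of the subsets of $\mathbb N$
of some fixed finite size, there is an infinite subset of $\mathbb N$ on which
each of them is constant.

\begin{example}
The clauses of example~\ref{xa:intro} hold if $R(s,t)$ is interpreted as
$\tau(s)\leq\tau(t)$. This interpretation is uniform. Indeed, if at most one of
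$s,t$ contains a hole, the frame determines the comparison. Otherwise it is
determined by comparing the deepest terms in the holes of $s$ and of~$t$.
\end{example}

\begin{theorem}\label{thm:uniform}
Every satisfiable clause set in \OCCa\ has a uniform Herbrand model.
\end{theorem}

\begin{proof}
Let $\cS$ be in \OCC\ under $\rho$, and let $\cM$ be a Herbrand model of $\cS$.

\medskip\noindent\emph{Step 1: making the function symbols act as wirings.}
A \emph{bit} is a pair $(\pi,f)$ of a word $\pi\in\{1,\dots,a\}^*$ and a symbol
$f\in\Sigma$. A \emph{code} is a finite set of bits. The codes form a
$\Sigma$-algebra with the operations
\[
 f(\alpha_1,\dots,\alpha_r)=\{(\varepsilon,f)\}\cup
 \{(i\pi,f')\mid 1\leq i\leq r,\ (\pi,f')\in\alpha_i\}.
\]
Order $\Sigma$ linearly, and put $\alpha/i=\{(\pi,f)\mid(i\pi,f)\in\alpha\}$.
If $\alpha$ contains no bit of the form $(\varepsilon,f)$, let
$\dec(\alpha)=c$. Otherwise take the first such $f$, of arity $r$ say, and let
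$\dec(\alpha)=f(\dec(\alpha/1),\dots,\dec(\alpha/r))$. The recursion terminates
because in this case $\alpha/i$ has fewer bits than $\alpha$.

The map $\dec$ is a homomorphism from codes to ground terms. Let $\cM'$ be the
structure on codes in which $P(\alpha_1,\dots,\alpha_r)$ holds iff
$P(\dec(\alpha_1),\dots,\dec(\alpha_r))$ holds in $\cM$. Then $\cM'$ is a model
of $\cS$.

Let $W_h$ be the finite set of bits $(\pi,f)$ with $|\pi|\leq h$. We identify
its subsets with the elements of $\B^{W_h}$. The definition of the operations
shows:
\begin{itemize}
\item[($*$)] If $f$ has arity $r\geq0$ and $h_1,\dots,h_r<h$, then $f$
restricts to a wiring
$\B^{W_{h_1}}\times\dots\times\B^{W_{h_r}}\to\B^{W_h}$.
\end{itemize}

\noindent\emph{Step 2: defining the new interpretation.}
Let $K$ be a frame or a negated frame with $m$ holes, and let
$\vec h\in\mathbb N^m$. Each hole has the sign, under $\rho$, of the argument
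in which it lies. Let $I$ be the disjoint union of the sets $W_{h_i}$ for the
positive holes $i$, and $J$ the same for the negative holes. Then
\[
 \Gamma(K,\vec h)=\{(\alpha_1,\dots,\alpha_m)\mid \alpha_i\subseteq W_{h_i},\
 K[\alpha_1,\dots,\alpha_m]\text{ holds in }\cM'\}
\]
is a subset of $\B^I\times\B^J$. Negation reverses both the signs and the truth
value, so $\Gamma(\neg F,\vec h)$ is the dual of $\Gamma(F,\vec h)$.

Consider a type with frame $F$ whose preorder has $e$ equivalence classes. Each
$e$-element subset of $\mathbb N$ is the set of entries of exactly one tuple
$\vec h$ that induces this preorder. Colour the subset according to whether
$\Gamma(F,\vec h)$ is spanning. By Ramsey's theorem there are numbers
$\kappa(0)<\kappa(1)<\cdots$ on which each of these colourings is constant. For
a ground literal $L=K[t_1,\dots,t_m]$ put
\[
 \Gamma(L)=\Gamma\bigl(K,(\kappa(\tau(t_1)),\dots,\kappa(\tau(t_m)))\bigr).
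\]
Let $\cU$ be the Herbrand interpretation in which an atom $A$ is true iff
$\Gamma(A)$ is spanning. By the choice of $\kappa$ it is uniform. If
$\Gamma(\neg A)$ is spanning, then $\Gamma(A)$ is not, by
lemma~\ref{lem:dual}. Hence every ground literal $L$ for which $\Gamma(L)$ is
spanning is true in $\cU$.

\medskip\noindent\emph{Step 3: verifying the clauses.}
Let $C=\{L_1,\dots,L_n\}\in\cS$, and let $\theta$ be a ground substitution for
its variables. We factor $\theta$ as $\sigma\eta$. If $x$ has no positive
occurrence in $C$, put $x\sigma=x\theta$. Otherwise $x$ has exactly one, at
some depth $e<d$. In this case obtain $x\sigma$ from $x\theta$ by replacing
each subterm occurrence at depth $d-e$ by a new variable, and let $\eta$ map
that variable back to the subterm.

The literals $L_k\sigma$ contain only new variables, and by (O2) these occur
only at depth at least $d$. Therefore $L_k\sigma$ results from the (possibly
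negated) frame of $L_k\theta$ by filling the holes with terms over the new
variables. As $C$ has no symbols at depth $d$, each positive hole lies below a
positive occurrence of a variable of $C$, and is thus filled by a new variable.
By (O1), each new variable fills exactly one positive hole of exactly one
$L_k\sigma$.

For a term $s$ over the new variables put $h(s)=\kappa(\tau(s\eta))$. Write
$\Gamma(L_k\theta)\subseteq\B^{I_k}\times\B^{J_k}$, and let $I$ be the disjoint
union of the $I_k$. By the previous paragraph, the elements
$\xi=(\xi_1,\dots,\xi_n)$ of $\B^I$ are precisely the assignments that give
each new variable $z$ a code contained in $W_{h(z)}$.

If $s'$ is a proper subterm of $s$, then $h(s')<h(s)$. By ($*$) and induction
on $s$, the value of $s$ under $\xi$ is therefore contained in $W_{h(s)}$, and
it depends on $\xi$ through a wiring. Taken together, the terms in the negative
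holes of $L_k\sigma$ yield a wiring $w_k\colon\B^I\to\B^{J_k}$ such that
\[
 (\xi_k,w_k(\xi))\in\Gamma(L_k\theta)
 \quad\text{iff}\quad L_k\sigma\text{ holds in }\cM'\text{ under }\xi .
\]
The clause $C\sigma$ holds in $\cM'$ under every assignment. By
lemma~\ref{lem:cover}, some $\Gamma(L_k\theta)$ is spanning. Hence $C\theta$ is
true in $\cU$.
\end{proof}

\section{Deciding Satisfiability for \OCCa}\label{sec:decide}

\begin{definition}
Regard the types as propositional variables. The propositional clause set
$\prop(\cS)$ is obtained from the ground instances of the clauses of $\cS$ by
replacing each atom by its type.
\end{definition}

The models of $\prop(\cS)$ correspond to the uniform Herbrand models of $\cS$.
By theorem~\ref{thm:uniform}, a set $\cS$ in \OCCa\ is thus satisfiable iff
$\prop(\cS)$ is. Note that $\prop(\cS)$ is finite and does not depend on the
renaming. Topology and Ramsey's theorem are needed only to justify the
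procedure, not to run it.

\begin{lemma}\label{lem:compute}
For $\cS$ of size $\ell$, the set $\prop(\cS)$ can be computed in time
$2^{2^{\mathrm{poly}(\ell)}}$.
\end{lemma}

\begin{proof}
It suffices to show that each clause of $\prop(\cS)$ stems from a ground
instance of size $2^{\mathrm{poly}(\ell)}$, since we can then enumerate these
instances.

Given a ground instance $C\theta$, write $\theta=\sigma\eta$, where this time
every $x\sigma$ results from $x\theta$ by replacing the subterm occurrences at
depth $d$ by new variables. Call these variables $z_1,\dots,z_m$. Then
$m\leq\ell a^d$. In $C\sigma$ all variables occur at depth at least $d$, and
all symbols at depth less than $2d$. So $\sigma$ determines the frames of
$C\theta$, and each hole contains a term $s\eta$, where $s$ is a subterm of
$C\sigma$ with $\tau(s)<d$.

Put $h_0=0$ and $h_i=\tau(z_i\eta)$. Then $\tau(s\eta)$ is a maximum of numbers
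$h_i+e$ with $0\leq e<d$, one for each leaf of $s$, where the pairs $(i,e)$
depend only on $s$. Suppose that two consecutive values in
$\{h_0,\dots,h_m\}$ differ by more than $d$. Lower all values above this gap by
the same amount, so that the gap becomes $d$. This preserves all comparisons
between the numbers $h_i+e$. Repeating the step, we reach values $h_i'\leq md$.
Substituting $g^{h_i'}(c)$ for $z_i$ in $C\sigma$ gives a ground instance of
the required size whose atoms have the same types as those of $C\theta$.
\end{proof}

For the lower bound we use the following consequence
of~\cite[theorem 6.1.2]{BGG97}. There is a finite set $T$ of tiles, with
horizontal and vertical compatibility relations, for which this problem is
2-NEXPTIME-hard: given $t_0,\dots,t_{n-1}\in T$, can the torus of side length
$2^{2^n}$ be tiled with $t_j$ at position $(j,0)$ for all $j<n$?

\begin{theorem}\label{thm:main}
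Satisfiability for \OCCa\ is 2-NEXPTIME-complete. The lower bound holds already
for \OCC.
\end{theorem}

\begin{proof}
For the upper bound, compute $\prop(\cS)$ by lemma~\ref{lem:compute} and guess
a satisfying assignment.

For the lower bound, call the constants $0$ and $1$ numerals of level $0$, and
call $f(s,t)$ a numeral of level $i+1$ if $s$ and $t$ are numerals of level
$i$. The leaves of a numeral of level $i$ spell a binary number with $2^i$
digits. We use binary predicates $E_i,N_i,O_i$ for $0\leq i\leq n$, abbreviate
$A_i(g^{n-i}(s),g^{n-i}(t))$ by $A_i\langle s,t\rangle$, and write clauses as
implications where convenient. Take the unit clauses $E_0\langle0,0\rangle$,
$E_0\langle1,1\rangle$, $N_0\langle0,1\rangle$, $O_0\langle1,0\rangle$, and for
$i<n$ the clauses
\[
 A_i\langle x,x'\rangle\land B_i\langle y,y'\rangle\to
 D_{i+1}\langle f(x,y),f(x',y')\rangle,
\]
where $(A,B,D)$ is $(E,E,E)$, $(E,N,N)$, $(N,O,N)$ or $(O,O,O)$. In the least
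Herbrand model, $E_i$ expresses equality and $N_i$ succession on the numerals
of level $i$, while $O_i$ relates the largest of them to zero. Add
\begin{align*}
 N_n(x,y)&\to S(x,y), & O_n(x,y)&\to Z_0(y),\\
 O_n(x,y)&\to S(x,y), & Z_j(x)\land S(x,y)&\to Z_{j+1}(y)\quad(j<n-1).
\end{align*}
In the least Herbrand model, $S$ is now the successor relation modulo
$2^{2^n}$, and $Z_j$ holds just for the numeral $j$ of level $n$. Finally add
\[
 \bigwedge_{t\in T}\bigl(E_n(x,x_t)\land E_n(y,y_t)\bigr)\to
 \bigvee_{t\in T}P_t(x_t,y_t)
\]
and the negative clauses
\begin{align*}
 &\{\neg P_t(x,y),\neg S(x,x'),\neg P_{t'}(x',y)\}
   &&\text{for horizontally incompatible }t,t',\\
 &\{\neg P_t(x,y),\neg S(y,y'),\neg P_{t'}(x,y')\}
   &&\text{for vertically incompatible }t,t',\\
 &\{\neg Z_j(x),\neg Z_0(y),\neg P_t(x,y)\}
   &&\text{for }j<n\text{ and }t\neq t_j.
\end{align*}
The whole set has polynomial size. In each clause no variable has two positive
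occurrences, and all occurrences of a variable have the same depth. So the set
is in \OCC. A tiling extends the least model just described to a model of all
clauses. Conversely, given a model, choose for each pair of numerals of level
$n$ a tile $t$ such that $P_t$ holds for the pair. By the negative clauses this
is a tiling as required.
\end{proof}

Ground clauses satisfy (O1) and (O2) under every renaming. Hence we can also
decide whether a set in \OCCa\ entails an arbitrary clause, by adding the
ground unit clauses that result from negating and Skolemizing it.

\section{Two Undecidable Variants}\label{sec:undec}

\begin{definition}
A clause set is in \PVDa\ iff there is an argument renaming under which, for
each positive occurrence of a variable in a clause, the same clause contains a
negative occurrence of that variable that is at least as deep.
\end{definition}

For \PVD, ordinary renaming makes the membership test NP-complete~\cite{BFS97}
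but preserves the decidability of satisfiability. Renaming arguments does not.

\begin{proposition}
Satisfiability for \PVDa\ is undecidable.
\end{proposition}

\begin{proof}
In an arbitrary clause set replace each atom $P(t_1,\dots,t_r)$ by
$P'(t_1,\dots,t_r,t_1,\dots,t_r)$. The result is equisatisfiable with the
original. After renaming the last $r$ positions of each $P'$, every positive
occurrence has a negative copy at the same depth.
\end{proof}

Returning to \OCC, one may try to go further and let $\rho$ contain argument
positions of function symbols as well. The sign of an occurrence is then
reversed once for each renamed position on the path leading to it.

\begin{proposition}
If argument positions of both predicate and function symbols may be renamed,
satisfiability is undecidable for the clause sets satisfying
\textup{(O1)} and \textup{(O2)}.
\end{proposition}

\begin{proof}
Let $\cS$ be any clause set, and let $D$, $E$ and $h$ be new symbols. In each
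clause, replace every argument $t$ of a positive literal by its own new
variable $y$ and add the literal $\neg E(y,t)$. Then add the clauses
$\{D(z,z)\}$ and $\{\neg D(h(x),h(y)),E(x,y)\}$. Rename both arguments of $D$
and the argument of $h$. Now each variable has at most one positive occurrence
in its clause, and that occurrence has depth~$0$.

In a model of the new set $E$ is reflexive, so $\cS$ holds. Conversely, a model
of $\cS$ becomes a model of the new set if we interpret $h$ as the identity and
$D,E$ as equality.
\end{proof}

\section{Extracting Models}\label{sec:finite}

If $\cS$ in \OCCa\ is satisfiable, the procedure of section~\ref{sec:decide}
returns a truth assignment to the types. This is a finite representation of a
Herbrand model: to evaluate a ground atom, compute its type and look it up.

For \OCC, Ferm\"uller and Leitsch~\cite{FL96} construct models with a finite
domain. Example~\ref{xa:intro} shows that such models need not exist for \OCCa.
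In fact one cannot tell when they do.%
\footnote{Modal logics with a decidable global satisfiability problem and an
undecidable finite satisfiability problem are constructed in~\cite{MOW12}.}
We use a theorem of Szymanski and Williams~\cite{SW76}: given context-free
grammars for languages $\Lambda_1$ and $\Lambda_2$, it is undecidable whether
some regular language contains $\Lambda_2$ and is disjoint from $\Lambda_1$.

\begin{theorem}
It is undecidable whether a clause set in \OCCa\ has a finite model. This holds
already for Horn sets with only binary predicate symbols and unary function
symbols.
\end{theorem}

\begin{proof}
Let $\#$ be a new letter, and take a grammar in Chomsky normal form with start
symbol $A_0$ for the language $\Lambda=(\Lambda_1\#)^*\Lambda_2\#$. Regard the
letters as unary function symbols. Let $\cS$ consist of
$\{\neg R_{A_0}(x,x)\}$ and the clauses
\begin{align*}
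 &\{R_A(x,b(x))\} &&\text{for each production }A\to b,\\
 &\{\neg R_B(x,y),\neg R_D(y,z),R_A(x,z)\} &&\text{for each production }A\to BD.
\end{align*}
This Horn set is in \OCC\ once all second arguments are renamed.

Interpret the letters as functions on a non-empty set $Q$. For a word $w$, let
$\varphi(w)\colon Q\to Q$ apply its letters from left to right. The least
relations satisfying the clauses for the productions are
\[
 R_A=\{(q,\varphi(w)(q))\mid q\in Q,\ w\text{ is derivable from }A\}.
\]
So $\cS$ has a finite model iff there is such an interpretation on a finite $Q$
for which no $\varphi(w)$ with $w\in\Lambda$ has a fixed point. We show that
this is the case iff a separating regular language exists.

Suppose a complete deterministic finite automaton with initial state $q_0$
accepts all words of $\Lambda_2$ and none of $\Lambda_1$. Let $Q$ consist of
the pairs $(q,i)$ of a state and a residue modulo $2$. The old letters act on
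the first component. The letter $\#$ sends $(q,i)$ to $(q_0,i+1)$ if $q$ is
accepting, and to $(q_0,i)$ otherwise. Every $w\in\Lambda$ ends in $\#$, so a
fixed point of $\varphi(w)$ would have the form $(q_0,i)$. But $\varphi(w)$
sends $(q_0,i)$ to $(q_0,i+1)$.

Conversely, suppose that no separating language exists, and let $Q$ be finite.
The language $\{w\mid\varphi(w)\in\varphi(\Lambda_2)\}$ is regular and contains
$\Lambda_2$. Hence $\varphi(u)=\varphi(v)$ for some $u\in\Lambda_1$ and
$v\in\Lambda_2$. For some $k\geq1$ the map $\varphi((u\#)^k)$ is idempotent and
thus has a fixed point. This map equals $\varphi(w)$ for the word
$w=(u\#)^{k-1}v\#$, which belongs to $\Lambda$.
\end{proof}

\section*{Acknowledgments}

The idea of giving signs to single argument positions comes from the
\emph{modes} of logic programming. If renamed positions are read as outputs,
then (O1) for a definite clause is the linearity requirement of Drabent's tidy
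clauses~\cite{Drabent22}, which build on nicely moded
programs~\cite{AP94,CP94}. Those notions also require an acyclic flow of data
within a clause body, and they serve to justify omitting the occur check
rather than to decide satisfiability.

\end{document}
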